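# AN ASCENDING DUAL FOREST METHOD FOR THE STOCHASTIC TRANSPORTATION PROBLEM WITH $O(m(m+n)\log(m+n))$ ARC CHANGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qi's dual forest iteration method solves the stochastic transportation problem in finitely many steps when the demand distributions are continuous and no degeneracy occurs. We give a variant that needs neither assumption. For $m$ sources and $n$ destinations, it reaches an exact optimum after $O(m(m+n)\log(m+n))$ insertions and deletions of arcs. It solves at most the same order of one-dimensional monotone equations, which, as in Qi's work, are assumed to be solved exactly. Dual feasibility is maintained, only negative arcs are deleted, and every price change strictly increases the dual objective. The variant starts from a prescribed forest, may move several trees together, and may stop a tree before it is balanced. For fixed demands it yields an ordinary dual simplex method with the running time of Orlin's scaling algorithm.

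## 1. INTRODUCTION

The stochastic transportation problem (STP) has an optimal solution whose graph is a forest. Qi used this fact to construct a primal [12] and a dual [11] forest iteration method. The main result of [11], Theorem 8.1, is that the dual method terminates under a nondegeneracy assumption. The proof bounds the number of steps only by the number of forests. The method was proposed as a first move towards a polynomial algorithm of dual simplex type.

Such algorithms are now well developed for linear costs. On a network with $\nu$ nodes and $\mu$ arcs, the best strategy of Orlin, Plotkin and Tardos [10] takes $O(\mu^2\log\nu)$ pivots. The dual simplex algorithm of Armstrong and Jin [3] takes $O(\mu\nu(\mu+\nu\log\nu)\log\nu)$ time, which is $\nu$ times the bound for Orlin's non-simplex algorithm [9].

For nonlinear costs, the closest result is that of Végh [13]. His scaling algorithm for separable convex flows is strongly polynomial when suitable oracles are available, but it is not a forest method. Agazzotti, Chambolle and Royer [1] recently gave a primal network simplex method for transportation problems with convex penalties on the marginals. They prove finite convergence, and complexity bounds for quadratic penalties. We know of no published polynomial bound for a dual forest method with general distributions.

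We prove such a bound here. With $N=m+n+1$, our method changes $O(mN\log N)$ arcs, whatever the costs, supplies and distributions. It uses Qi's operations of connecting, pivoting and splitting, and the same kind of monotone equation. It differs from his algorithm in three respects:

- the starting forest is prescribed;
- several trees may move together;
- a tree may stop before its supply and demand balance.

We do not prove a polynomial bound for the unmodified algorithm.

Several ingredients are borrowed. Scaling is due to Edmonds and Karp [6], and the locking of arcs with large flow to Orlin [9]. Dual pivots are steered by an auxiliary flow in [10]. Our rooted trees resemble the strongly feasible trees of [5], and they grow much as in [2]. Skipping scales by a nonlinear computation is an idea of [13]. We add two devices. *Shields* allow small supplies to be ignored without spoiling the orientation of the forest or the sign of a deleted arc. A staggered order of price increases keeps the total number of augmentations at $O(N\log N)$, although demands vary with prices.

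Sections 2 and 3 set up the dual problem and the forests. Sections 4 and 5 describe the operations, Section 6 justifies them, and Section 7 counts them. The algorithm and the main theorem are in Section 8. Section 9 treats fixed demands. Section 10 gives an example on which Qi's algorithm, from his starting forest, needs $(m-1)n$ steps under every selection rule. Section 11 contains some remarks.

## 2. THE DUAL PROBLEM IN TERMS OF PRICES

The node set $V$ consists of $m$ rows, $n$ columns and a dummy column $0$. The word "column" alone excludes $0$. There is an arc $(i,j)$ of cost $c_{ij}\ge0$ for each available cell, and an arc $(i,0)$ of cost zero for each row. The STP is

$$
\begin{aligned}
\min\quad&\sum c_{ij}x_{ij}+\sum_{j=1}^n\varphi_j(w_j)\\
\text{s.t.}\quad&\sum_{j=0}^n x_{ij}=a_i,\qquad \sum_{i=1}^m x_{ij}=w_j,\qquad x\ge0,
\end{aligned}\tag{2.1}
$$

where $a_i>0$ and

$$\varphi_j(w)=\mathbf E\,[\,q_j^-(w-\xi_j)^++q_j^+(\xi_j-w)^+\,],\qquad q_j^\pm\ge0 .$$

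The demand $\xi_j$ has finite mean. Its distribution function $F_j$ is otherwise arbitrary.

Put $A=\sum a_i$. Projecting $\xi_j$ onto $[0,A]$ changes $\varphi_j$ on this interval only by a constant, so we assume $0\le\xi_j\le A$. Define the concave function

$$\psi_j(p)=\min_{0\le w\le A}\,\{pw+\varphi_j(w)\},$$

and let $[W_j(p),\bar W_j(p)]$ be the set of minimizers. Then $W_j$ is the right derivative of $\psi_j$. It is nonincreasing and right-continuous, and its left limit is $\bar W_j$. For $p\ge0$ it is a quantile:

$$W_j(p)=\min\{w\ge0:(q_j^++q_j^-)F_j(w)\ge q_j^+-p\}.\tag{2.2}$$

In particular, $W_j(p)=0$ for $p\ge q_j^+$.

A price vector $p\in\mathbf R^V$ is *feasible* if $p_0=0$ and every slack $s_{ij}=c_{ij}+p_i-p_j$ is nonnegative. An arc of zero slack is *tight*. The dual problem is to maximize

$$D(p)=\sum_{j=1}^n\psi_j(p_j)-\sum_{i=1}^m a_ip_i$$

over feasible prices. When $0\le p_j\le q_j^+$ for all columns, this is the dual objective of [11], with $u_i=-p_i$ and $v_j=p_j$. For feasible $(x,w)$ and $p$, the primal objective exceeds $D(p)$ by

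$$\sum s_{ij}x_{ij}+\sum_{j=1}^n\big(p_jw_j+\varphi_j(w_j)-\psi_j(p_j)\big)\ \ge0.\tag{2.3}$$

To *solve a monotone equation* means to find, for a set $S$ of columns and numbers $r_j\ge0$ and $\beta$, the least $\alpha\ge0$ such that

$$\sum_{j\in S}W_j(r_j+\alpha)\le\beta.\tag{2.4}$$

The answer is $\infty$ if there is no such $\alpha$. This is the splitting equation of [11], written so as to allow jumps.

An *elementary operation* is an arithmetic operation or comparison on real numbers, or an evaluation of some $F_j$, $W_j$ or $\bar W_j$. By (2.2), an equation with one column takes $O(1)$ elementary operations, and we do not count it as an equation.

## 3. ROOTED FORESTS AND GUIDE FLOWS

The *net demand* of a row is $b_i=-a_i$, and that of a column is $b_j=W_j(p_j)$. For $0\notin S\subseteq V$, let $b(S)$ be the sum of the net demands in $S$. Let $b(S;\alpha)$ be its value after the prices in $S$ are raised by $\alpha$. Define $\bar b\ge b$ in the same way from $\bar W_j$.

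A *forest* $f$ is a set of tight arcs with no undirected cycle. Its *trees* are the components of $(V,f)$, including single nodes. Each tree has a *root*, and $0$ is the root of its tree. Removing an arc divides its tree into a *tail side* and a *head side*. The arc *points away from* the nodes on its tail side. A node set is *closed* if no arc of $f$ leaves it.

A tree need not be balanced. We regard its imbalance as carried by a dummy arc at the root, as in Case III of [11]. With $w_j=\bar W_j(p_j)$, flow conservation at the other nodes then determines a basic flow on $f$. If the root is on the head side of an arc with tail side $S$, the basic flow on that arc is $-\bar b(S)$. An arc is *negative* if its basic flow is negative.

The choice of arcs is steered by a *scale* $\Delta\ge0$ and a *guide flow* $y\ge0$ supported on $f$. Write $y^+(S)$ and $y^-(S)$ for the guide flow entering and leaving $S$, and put

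$$y(S)=y^+(S)-y^-(S),\qquad e(S)=b(S)-y(S),\qquad \varepsilon=\frac1{2N}.$$

A node *reaches* another node of its tree if every arc traversed backwards on the path between them has $y>0$. To *augment* is to send $\Delta$ units of guide flow along such a path.

Some arcs of $f$ will be *locked*, and these are never deleted. The components formed by the locked arcs, including single nodes, are called *clusters*. The cluster containing $0$ is denoted by $K_0$. All other clusters are *ordinary*.

**Definition 3.1.** For an ordinary cluster $K$, let

$$
\begin{aligned}
T(K)&=\min\{\alpha\ge0: b(K;\alpha)-y(K)\le(1-\varepsilon)\Delta\},\\
G(K)&=\min\{\alpha\ge0: b(K;\alpha)-y(K)\le-\varepsilon\Delta\},
\end{aligned}
$$

where $\min\emptyset=\infty$. When $\Delta=0$ we put $G(K)=\infty$ instead. Put $T(K_0)=G(K_0)=0$. A cluster is *short* if $T(K)>0$, and is a *donor* if $G(K)=0$. Let $\tau=\max_KT(K)$. ▪

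Thus an ordinary cluster is short when $e(K)>(1-\varepsilon)\Delta$. For $\Delta>0$, it is a donor when $e(K)\le-\varepsilon\Delta$.

**Definition 3.2.** A nonempty set $Z$ with $0\notin Z$ is *heavy* if

$$\bar b(Z)\ge(1-\varepsilon|Z|)\Delta.\qquad\blacksquare$$

A disjoint union of heavy sets is heavy, and a heavy set stays heavy when $\Delta$ decreases.

The method maintains three conditions.

**(A)** The prices are feasible and $f$ is a forest. Locked arcs have $y>\Delta$. On unlocked arcs, $y$ is a nonnegative integer multiple of $\Delta$.

**(B)** Every node reaches its root. Equivalently, every arc pointing away from the root has $y>0$.

**(C)** In every tree other than a single column, each nonempty closed set that avoids $0$ is heavy.

In Sections 4 and 5 we suppose that these conditions have held so far. Section 6 completes the induction.

## 4. THE OPERATIONS OF A PHASE

During a *phase* the scale and the clusters are fixed. A phase is divided into *stages*. Each stage builds a set $H$, initially empty, which is a union of trees avoiding $0$. The root of each tree in $H$ lies in a short cluster with $T=\tau$, called the *leader* of that tree.

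The set $H$ grows by *capturing* a node $k\notin H$. This happens in two situations.

- The node $k$ lies in a newly chosen leader. We put $U=\emptyset$ and $\ell=k$.
- A tight arc $(k,j)$ is being inserted, where $j$ lies in a tree $U$ of $H$. We let $\ell$ be the root of $U$.

Let $Q$ be the tree containing $k$ before the insertion, and let $r$ be its root. Let $R$ be the subtree of nodes of $Q$ that reach $k$. No arc of $Q$ enters $R$. An arc of $Q$ leaving $R$ has $y=0$, so by (B) its head side contains $r$. Different leaving arcs have disjoint head sides. Hence *at most one arc of $Q$ leaves $R$*.

**Definition 4.1.** A *shield* is an arc of $Q$ with $y=\Delta>0$ whose head side contains neither $r$ nor $k$. The *core* $C$ is obtained from $R$ by removing the head sides of all shields. ▪

The core is a subtree containing $k$. By (A), it is a union of clusters.

**Procedure 4.1 (capture of $k$).**

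(a) If $C$ contains a donor, augment from a node of that donor to $\ell$. Give the tree $Q\cup U$ the root $r$. The stage ends.

(b) Otherwise delete the arc of $Q$ leaving $R$, if there is one. Make $R\cup U$ a tree of $H$ with root $\ell$. If $Q\setminus R$ is nonempty, it keeps the root $r$. ▪

If $0\in R$, then $r=0$ and $K_0\subseteq C$, so (a) applies. Thus $0$ never joins $H$. In the language of [11], an insertion with a deletion is a pivoting operation, an insertion alone is a connecting operation, and a deletion alone is a splitting operation.

**Procedure 4.2 (a phase).** Set $H=\emptyset$ at the start of each stage. Repeatedly carry out the first applicable instruction below, breaking ties arbitrarily.

1. If $\tau=0$, end the stage and the phase.
2. If $H$ contains a donor, augment from a node of that donor to the root of its tree. Make that node the new root, and end the stage.
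3. If a cluster outside $H$ has $T=\tau$, and either $\tau<\infty$ or $H=\emptyset$, choose it as a leader and capture one of its nodes.
4. If a tight arc $(k,j)$ enters $H$, insert it into $f$ and capture $k$.
5. Raise all prices in $H$ by the least of the following numbers:
   - the slacks of the arcs entering $H$;
   - $G(K)$ for the clusters $K\subseteq H$;
   - if $\tau<\infty$, the numbers $\tau-T(K)$ for the clusters $K$ outside $H$. ▪

The increase $\alpha$ in instruction 5 is positive, and Lemma 6.2 will show that it is finite. If $\tau<\infty$, then $\alpha\le\tau$, because $K_0$ is outside $H$. In that case $\tau$ falls by exactly $\alpha$ and the leaders retain $T=\tau$. Thus the clusters with furthest to go start first, and the others join them later.

**Lemma 4.1.** *A stage contains at most $m$ insertions and at most $N$ price changes.* ▪

**Proof.** Each capture either puts $k$ into $H$ or ends the stage. In instruction 4, $k$ is a row. After instruction 5, one of instructions 1–4 applies. ▪

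In an augmentation we say that the donor *gives* and the leader *receives*.

**Lemma 4.2.** *No cluster both gives and receives in the same phase.* ▪

**Proof.** The cluster $K_0$ never receives. After giving, an ordinary cluster has $e\le(1-\varepsilon)\Delta$. Price increases do not increase $e$, so it is never short again in the phase. In particular, augmentations do not increase $\tau$.

Suppose that $J$ receives. By Definition 3.1, the new value of $G(J)$ equals the old value of $T(J)$, which was $\tau$. If this is infinite, $G(J)$ stays infinite. Otherwise each later price change by $\alpha$ reduces $\tau$ by $\alpha$ and $G(J)$ by at most $\alpha$. Further receipts do not reduce $G(J)$. So $G(J)\ge\tau>0$ at every later augmentation of the phase, and $J$ does not give. ▪

## 5. CHANGING THE SCALE

We start with $p=0$, $y=0$, no locked arcs, and the forest of all arcs $(i,0)$. The first scale is $\Delta_1=2A$. Conditions (A)–(C) hold, and no cluster is short.

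Normally the scale is halved after each phase. Occasionally it must be reduced further, as follows. Suppose that $y$ vanishes on all unlocked arcs. Consider the network of all arcs together with the reverses of the locked arcs, with the current slacks as lengths. Let $d(K,J)$ be the distance in this network from cluster $K$ to cluster $J$.

Let $h$ be any later total price increase. It is constant on clusters. Summing the feasibility conditions along a path gives

$$h_J-h_K\le d(K,J),\tag{5.1}$$

with equality if some path from $K$ to $J$ in this network has become tight. Define

$$\rho_K(\alpha)=\sum_J b\big(J;\alpha+d(K,J)\big)^+,$$

where the sum is over ordinary $J\ne K$ at finite distance, and put

$$\lambda=\max\Big\{\rho_{K_0}(0),\ \max_{K\ne K_0}\ \sup_{\alpha\ge0}\ \min\{-b(K;\alpha),\,\rho_K(\alpha)\}\Big\}.\tag{5.2}$$

Let $L=\lceil\log_2(24N^3)\rceil$.

**Procedure 5.1 (after phase $t$, when $\Delta_t>0$).** Lock every unlocked arc with $y\ge6N\Delta_t$. If $L$ divides $t$ and $y$ now vanishes on all unlocked arcs, put

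$$\Delta_{t+1}=\min\{\Delta_t/2,\ 4N\lambda\}.$$

Otherwise put $\Delta_{t+1}=\Delta_t/2$. ▪

The *clusters of phase $t$* are those present before this locking. A phase of scale zero is the last phase.

**Lemma 5.1.** *Suppose that the scale of a phase has been set to $\Delta=4N\lambda$. Then the phase contains no augmentation. Throughout it, every cluster that reaches a short cluster is ordinary and has $e\ge-\varepsilon\Delta/2$.* ▪

**Proof.** Consider a moment before any augmentation, at which $K$ reaches a short cluster $J\ne K$. The path uses only tight arcs and reversed locked arcs, so equality holds in (5.1). Since $y(J)=0$,

$$\rho_K(h_K)>(1-\varepsilon)\Delta\ge\lambda .$$

As $h_{K_0}=0$, (5.2) shows that $K\ne K_0$. It also shows that the current value of $e(K)=b(K)$ is at least $-\lambda=-\varepsilon\Delta/2$. Hence $K$ is not a donor, and no first augmentation can occur. ▪

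**Lemma 5.2.** *A cluster of phase $t$ that is a union of $k$ clusters of phase $t-1$ receives at most $2k$ times in phase $t$. At all times after phase $t$,*

$$y_a\ge4N\Delta_t\quad\text{for every arc $a$ locked at the end of phase $t$},\tag{5.3}$$

$$e(S)\le3N\Delta_t\quad\text{for every union $S$ of ordinary clusters of phase $t$}.\tag{5.4}$$

▪

**Proof.** For the first assertion, Lemma 5.1 lets us assume that $\Delta_t=\Delta_{t-1}/2$. No cluster is short at the end of a phase. An ordinary cluster made of $k$ old ones therefore begins with $e\le2k\Delta_t$. By Lemma 4.2 it receives at most $2k$ times.

Each phase thus has at most $2N$ augmentations. The total amount sent after phase $t$ is at most $2N\Delta_t$, and this bounds the later change in $y_a$ and in $y(S)$. At the end of phase $t$ we have $y_a\ge6N\Delta_t$ and $e(S)\le N\Delta_t$. Since $b(S)$ never increases, (5.3) and (5.4) follow. ▪

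## 6. PRESERVATION OF THE THREE CONDITIONS

We first need an estimate that remains valid for sets which cut through clusters.

**Lemma 6.1.** *Let $X$ be a union of ordinary clusters, each with $e\ge-\varepsilon\Delta$. Let $Y\subseteq X$ be nonempty, and suppose that no locked arc leaves $Y$. Then*

$$\eta(Y):=b(Y)+y^-(Y)\ge-\varepsilon|Y|\Delta .$$

*If $y^+(Y)>0$ or $Y$ meets a short cluster, then $\eta(Y)>0$ and $\eta(Y)\ge(1-\varepsilon|Y|)\Delta$.* ▪

**Proof.** Note that $\eta(Y)=e(Y)+y^+(Y)$.

Suppose first that $Y$ is a union of clusters. Then $e(Y)\ge-\varepsilon|Y|\Delta$, and a short cluster in $Y$ improves this bound by more than $\Delta$. The arcs entering $Y$ are unlocked, so $y^+(Y)>0$ implies $y^+(Y)\ge\Delta>0$. All the assertions follow.

Otherwise some locked arc enters $Y$. Let $t$ be the earliest phase at whose end such an arc was locked. Then $X\setminus Y$ is a union of ordinary clusters of phase $t$. By (5.3) and (5.4),

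$$\eta(Y)=e(X)-e(X\setminus Y)+y^+(Y)\ge-\frac\Delta2-3N\Delta_t+4N\Delta_t>\Delta.\qquad\blacksquare$$

The hypothesis on $X$ holds for the core in Procedure 4.1(b). It also holds for each tree of $H$ at every point of a price increase before its endpoint. For $\Delta>0$ this is because there are no donors in these sets. For $\Delta=0$ it follows from Lemma 5.1.

**Lemma 6.2.** *Conditions* (A)–(C) *are preserved. Every deleted arc is negative. Every price change is finite, strictly increases $D$, and preserves $p_j\le q_j^+$ for all columns.* ▪

**Proof.** We add a fourth condition to the induction.

**(D)** Every nonempty closed subset of a tree of $H$ is heavy.

*Condition* (A). An inserted arc is tight and joins two different trees. Prices move on whole trees, and the first bound in instruction 5 keeps them feasible. Only arcs with $y=0$ are deleted. The assertions about $y$ follow from (5.3) and Procedure 5.1.

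*Condition* (B). In instruction 2, the change of root affects only the arcs on the augmenting path. Those that now point away from the root have just gained flow. In a capture of type (b), all nodes of $R\cup U$ reach $\ell$, and the paths to $r$ in $Q\setminus R$ are unchanged.

Consider a capture of type (a). Suppose that an arc of $Q$ points away from $r$ and loses flow. Its head side contains the start of the augmenting path, but neither $r$ nor $k$. The start lies in the core, so this arc is not a shield. Its flow therefore exceeded $\Delta$, and it stays positive.

On the path from $k$ to $\ell$, the arcs pointing away from $r$ gain flow. Any other arc of $U$ pointing away from $r$ also points away from $\ell$, so its flow is positive and unchanged.

*Conditions* (C) *and* (D) *at a capture.* These conditions do not involve $y$ or the roots. In type (a), the forest changes only if $(k,j)$ is inserted, and then $Q$ contains the row $k$. A closed subset of $Q\cup U$ splits into closed subsets of $Q$ and of $U$. The old (C) and (D) therefore give (C).

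In type (b), a closed subset of $Q\setminus R$ was already closed. It remains to consider a nonempty set $Z\subseteq R\cup U$ that is closed in the new forest.

Let $B_1,\dots,B_s$ be the maximal head sides of shields within $R$. They partition $R\setminus C$. The sets $Z\cap B_i$ and $Z\cap U$ were closed in the old forest, so each is empty or heavy. Put $Y=Z\cap C$. If $Y$ is empty, then $Z$ is a disjoint union of heavy sets.

Suppose that $Y\ne\emptyset$. An arc with positive flow leaving $Y$ must be the shield of some $B_i$ that meets $Z$. It carries exactly $\Delta$, while $\bar b(Z\cap B_i)\ge\Delta-\varepsilon|Z\cap B_i|\Delta$. Hence

$$\bar b(Z\cap R)\ge\eta(Y)-\varepsilon\,|(Z\cap R)\setminus Y|\,\Delta.\tag{6.1}$$

No locked arc leaves $Y$, so Lemma 6.1 applies with $X=C$. There are three cases.

- If $k\notin Y$, follow the path in $C$ from a node of $Y$ to $k$. Since $Z$ is closed, it leaves $Y$ by traversing an arc backwards. Thus $y^+(Y)>0$, and $Z\cap R$ is heavy by (6.1).
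- If $k\in Y$ and $U=\emptyset$, then $Y$ meets the leader. Again $Z\cap R$ is heavy.
- If $k\in Y$ and $U\ne\emptyset$, then $j\in Z$, so $Z\cap U$ is heavy. Also $\bar b(Z\cap R)\ge-\varepsilon|Z\cap R|\Delta$ by (6.1).

In each case $Z$ is heavy.

*The deleted arc.* In the tree $Q\cup U$ rooted at $r$, its basic flow is $-\bar b(R\cup U)$. For $\Delta>0$ this is negative because $R\cup U$ is heavy. For $\Delta=0$, Lemma 5.1 shows that all clusters in $R\cup U$ have $b\ge0$, and the leader has $b>0$.

*A price increase by $\alpha$.* Let $Z$ be a nonempty closed subset of a tree of $H$. Then $y^-(Z)=0$. By (B), either $Z$ contains the root or $y^+(Z)>0$. The leader remains short for every increase in $[0,\alpha)$. Lemma 6.1 gives

$$b(Z;\beta)>0,\qquad b(Z;\beta)\ge(1-\varepsilon|Z|)\Delta\qquad(0\le\beta<\alpha).\tag{6.2}$$

Taking $Z$ to be a whole tree shows that every tree of $H$ contains a column. It also shows that the right derivative $b(H;\beta)$ of $D$ is positive.

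Each column $j\in H$ forms a closed set by itself. Thus $W_j(p_j+\beta)>0$ for $\beta<\alpha$, which gives $p_j+\alpha\le q_j^+$. Finally, letting $\beta\uparrow\alpha$ in (6.2) shows that $Z$ is heavy at the new prices. ▪

## 7. COUNTING THE STAGES

Fewer than $N$ arcs are ever locked, so fewer than $2N$ different clusters ever exist. We charge the work to their mergers.

Let $z_t$ be the number of ordinary clusters of phase $t$ with $y(K)\ne0$ at the end of that phase. Suppose that phase $t+L$ exists and has positive scale. A cluster of phase $t$ *survives* if it is still a cluster after the locking that follows phase $t+L$. Let $g_t$ be the number of clusters of phase $t$ that do not survive.

**Lemma 7.1.** $z_t\le3g_t$. ▪

**Proof.** At the end of phase $t+L$, any union $X$ of survivors satisfies

$$|y(X)|<6N^2\Delta_{t+L}\le\varepsilon\Delta_t/2,\tag{7.1}$$

because its boundary arcs remain unlocked.

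Suppose that an ordinary survivor $K$ has $y(K)<0$ at the end of phase $t$. Then $y(K)\le-\Delta_t$. Since $K$ is not short, $b(K)\le-\varepsilon\Delta_t$ from then on. Immediately after any later receipt, at a scale $\Delta\le\Delta_t/2$, we have

$$y(K)<b(K)+\varepsilon\Delta\le-\varepsilon\Delta_t/2 .$$

Only receipts increase $y(K)$, so this contradicts (7.1).

Now let $X$ be the union of all ordinary survivors, and suppose that $s$ of them are counted in $z_t$. By the preceding paragraph, $y(X)\ge s\Delta_t$ at the end of phase $t$.

The quantity $y(X)$ decreases only when a cluster outside $X$ receives. Such a cluster is a union of non-survivors. By Lemma 5.2, this happens at most $2g_t$ times in each of the phases $t+1,\dots,t+L$. The total decrease is therefore at most $2g_t\Delta_t$. By (7.1), $s\le2g_t$, and so $z_t\le s+g_t\le3g_t$. ▪

**Lemma 7.2.** *A phase of scale zero is reached after $O(N\log N)$ phases.* ▪

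**Proof.** Let $t$ be a multiple of $L$ such that phase $t+2L$ exists and has positive scale. For at most $3N$ such $t$, an arc is locked at the end of one of the phases $t,\dots,t+2L$. Consider any other such $t$.

Lemma 7.1 gives $z_t=\dots=z_{t+L}=0$. By Lemma 4.2, phases $t+1,\dots,t+L$ contain no augmentation. Moreover, $y$ vanishes on the unlocked arcs at the end of phase $t$. Indeed, the positive unlocked arcs form a forest on the clusters, and if there were any, an ordinary leaf of this forest would be counted in $z_t$.

Thus $\lambda$ is computed after phase $t$. It is positive, and

$$\Delta_{t+L}\le2^{1-L}\cdot4N\lambda<\frac{\lambda}{2N}.$$

By (5.2), at the end of phase $t$ there are clusters $K,J$ and a number $\alpha\ge0$ such that

$$b\big(J;\alpha+d(K,J)\big)>\frac\lambda{2N},$$

and either $K=K_0$ or $b(K;\alpha)<-\lambda/2$.

At the end of phase $t+L$, the cluster $J$ is not short and $y(J)=0$. Its prices have therefore risen by more than $\alpha+d(K,J)$. By (5.1), those of $K$ have risen by more than $\alpha$. Hence $K\ne K_0$, and $K$ was not a donor when it began to rise. It follows that

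$$b(K)>-\Delta_t\ \text{ after phase }t,\qquad b(K)<-\Delta_{t+L}\ \text{ after phase }t+L .$$

Both $b(K)$ and $\Delta$ are nonincreasing, so a given cluster $K$ can play this role for only one multiple $t$ of $L$. There are thus at most $5N$ values of $t$ in all. ▪

**Lemma 7.3.** *There are $O(N\log N)$ stages.* ▪

**Proof.** A cluster contributes to $g_t$ for at most $L+1$ values of $t$. Use Lemma 7.1, and the bound $z_t\le N$ for the last $L+1$ phases. This gives $\sum_tz_t=O(NL)$.

A cluster present in both phases $t-1$ and $t$ receives at most twice in phase $t$. If it does receive, Lemma 4.2 shows that it is counted in $z_{t-1}$ or $z_t$. Newly merged clusters receive at most $4N$ times altogether in their first phases, by Lemma 5.2. There is no augmentation in phase 1.

There are therefore $O(NL)$ augmentations. Every stage ends with an augmentation or ends a phase, so Lemma 7.2 completes the proof. ▪

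## 8. THE ASCENDING DUAL FOREST METHOD

**Algorithm 8.1.**

1. Take $p=0$, $y=0$, $f=\{(i,0):1\le i\le m\}$, $\Delta_1=2A$ and $t=1$.
2. Run Procedure 4.2 at scale $\Delta_t$.
3. If $\Delta_t>0$, apply Procedure 5.1, increase $t$ by one, and return to Step 2.
4. Find a flow $x\ge0$ supported on $f$ whose net inflow at each node $u\ne0$ lies in $[b_u,\bar b_u]$. Let $w$ be its vector of column sums, and stop. ▪

**Theorem 8.1.** *For every instance of* (2.1), *with no assumption of continuity or nondegeneracy, Algorithm* 8.1 *finds optimal prices and an optimal solution supported on its final forest. Equations* (2.4) *are taken to be solved exactly.*

(i) *The prices are always feasible and never decrease. Each price change strictly increases $D$, and only negative arcs are deleted.*

(ii) *There are $O(mN\log N)$ insertions and deletions of arcs, and $O(N^2\log N)$ price changes.*

(iii) *The whole computation requires $O(mN\log N)$ monotone equations and $O((m+\log N)N^2\log N)$ elementary operations.* ▪

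**Proof.** Part (i) follows from Lemma 6.2. Part (ii) follows from Lemmas 4.1 and 7.3, since deletions outnumber insertions by at most $m$.

*Optimality.* Hoffman's theorem [8] states that a network with lower and upper arc bounds has a feasible circulation if and only if, for each node set, the sum of the lower bounds entering it is at most the sum of the upper bounds leaving it. Give the arcs of $f$ the bounds $[0,\infty)$. Add an arc $(u,0)$ with bounds $[b_u,\bar b_u]$ for each $u\ne0$. The flow in Step 4 then exists provided that, for sets avoiding $0$,

- $\bar b(Z)\ge0$ whenever no arc of $f$ leaves $Z$;
- $b(S)\le0$ whenever no arc of $f$ enters $S$.

The first condition follows from (C) and $\bar W_j\ge0$.

For the second, note that every ordinary cluster has $b(K)\le0$ after the phase of scale zero. This settles the case where $S$ is a union of clusters. Otherwise a locked arc leaves $S$. Let $t$ be the earliest phase at whose end such an arc was locked. Then $S$ is a union of ordinary clusters of phase $t$, and Lemma 5.2 gives

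$$b(S)=e(S)+y(S)\le3N\Delta_t-4N\Delta_t<0 .$$

So $x$ exists. It can be found in $O(N)$ operations by passing intervals of admissible flow from the leaves to the roots and then choosing values on the way back. It is feasible, uses only tight arcs, and has $w_j\in[W_j(p_j),\bar W_j(p_j)]$. The gap (2.3) is therefore zero.

*Work in the stages.* Compute $T$ and $G$ for all clusters at the start of each phase, and for the two affected clusters after each augmentation. At most $m$ ordinary clusters have more than one node, so this takes $O(mN\log N)$ equations. A price change alters the thresholds by subtraction, with truncation at zero.

At the start of a stage, sort the clusters by $T$. Store prices and thresholds in $H$ relative to a common offset. Maintain the least $G$ in $H$ and, for each row outside $H$, its least slack into $H$. This costs $O(m)$ for each instruction and for each column joining $H$. The rest of a capture costs $O(|R|)$, since at most one arc of $Q$ crosses the boundary of $R$. An augmentation costs $O(N)$. A stage thus takes $O(mN+N\log N)$ operations.

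*Work in computing $\lambda$.* By Lemma 7.2, this is done $O(N)$ times. Only $K_0$ and the clusters containing a row matter in (5.2). Keep the distances from $0$ and from the rows to all nodes, measured in the original costs. They can be updated in $O(mN)$ operations when an arc is locked, and the prices convert them into the distances $d$.

For each ordinary $J$, find the least $\theta_J\ge0$ with $b(J;\theta_J)\le0$. This takes at most $m$ equations. Fix an ordinary $K$ containing a row, and let $\alpha^*$ be the least $\alpha\ge0$ with

$$b(K;\alpha)+\rho_K(\alpha)\le0.\tag{8.1}$$

The term of $J$ in $\rho_K$ is positive exactly when $\alpha<\theta_J-d(K,J)$. Between consecutive such thresholds, (8.1) has the form (2.4). Binary search and one equation therefore determine $\alpha^*$, with $O(N\log N)$ elementary operations.

The minimum in (5.2) equals $-b(K;\alpha)$ for $\alpha<\alpha^*$, and $\rho_K(\alpha)$ for $\alpha\ge\alpha^*$. Its supremum is thus the larger of $\rho_K(\alpha^*)$ and $-\bar b(K;\alpha^*)$, the latter being omitted if $\alpha^*=0$. All values of $\lambda$ together cost $O(mN)$ equations and $O(mN^2\log N)$ operations. This proves (iii). ▪

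## 9. FIXED DEMANDS

Consider a feasible transportation problem

$$\min\Big\{\sum c_{ij}x_{ij}:\ \sum_jx_{ij}\le a_i,\ \ \sum_ix_{ij}\ge\delta_j,\ \ x\ge0\Big\},\tag{9.1}$$

with $c\ge0$, $\delta_j>0$ and $E$ available cells. Put $\psi_j(p)=\delta_jp$, so that $W_j=\bar W_j=\delta_j$. Simplify Algorithm 8.1 in three ways:

- omit instruction 2 of Procedure 4.2;
- omit the bounds $G(K)$ in instruction 5;
- replace (5.2) by the largest value of $b(J)^+$ over ordinary clusters, or by zero if there are none.

**Theorem 9.1.** *The simplified algorithm is an ordinary dual simplex method for* (9.1), *started at the slack basis. It reaches an optimal basis in $O(mN\log N)$ pivots and $O(N(E+m\log m)\log N)$ arithmetic operations.* ▪

**Proof.** The omitted rules were needed in the price-increase part of Lemma 6.2 and in Lemma 7.2. Heaviness now does not depend on prices. By (D), $b(H)>0$ whenever $H\ne\emptyset$. Hence $D$ increases, and feasibility of (9.1) implies that some arc enters $H$.

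Lemma 5.1 holds because no cluster is short at scale $4N\lambda$. In Lemma 7.2, the case without locking cannot occur, since a cluster with $b(J)=\lambda$ would still be short after phase $t+L$. The other counts and the optimality proof are unchanged.

Every $T(K)$ is $0$ or $\infty$. So $H$ has at most one tree, and that tree rejoins the tree of $0$ when the stage ends. Between stages, $f$ consists of the tree of $0$ and isolated columns of price zero. Regard the surplus variable of each isolated column as a basic arc $(j,0)$. This gives a dual feasible spanning tree, initially the slack basis.

A capture of type (b) removes one basic arc, whose value is $-b(H)<0$ for the enlarged set $H$. Instructions 5 and 4 then perform the usual ratio test and insert the entering arc. Thus each insertion completes one dual simplex pivot. At termination no column is isolated, and the basic flow is nonnegative.

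Keep the least slacks of the rows in a Fibonacci heap [7]. Its amortized costs are $O(1)$ for an insertion or key decrease and $O(\log m)$ for a deletion. A stage then takes $O(E+m\log m)$ operations. ▪

A feasible minimum-cost flow problem with $\nu$ nodes, $\mu\ge\nu$ arcs, finite capacities and no parallel arcs has a standard transportation form. It has a row for each node, and a column with two cells for each arc. On this form, Theorem 9.1 gives $O(\nu\mu\log\nu)$ pivots and $O(\mu(\mu+\nu\log\nu)\log\nu)$ time.

The time bound equals that of [9] and is smaller than that of [3] by a factor $\nu$. The algorithm of [3], however, pivots directly on the capacitated network.

## 10. AN EXAMPLE

For $m\le n$, Theorem 8.1 gives $O(mn\log N)$ arc changes. The following example shows that, in the worst case, no selection rule for Qi's algorithm and starting forest can improve on this by more than the logarithmic factor. It adapts the staircase trees familiar from dual transportation polyhedra [4].

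Let $m\ge2$ and $c_{ij}=ij$. Take $a_i=1/m$ for $i<m$ and $a_m=3n$. Let each demand be uniform on $[1,2]$, and let $q_j^\pm=2Nmn$. The starting forest of [11] consists of the cells $(i,0)$ and a cheapest cell in each column, here $(1,j)$.

**Proposition 10.1.** *From this forest, the algorithm of* [11] *takes at least $(m-1)n$ steps, however the negative arcs are selected.* ▪

**Proof.** At feasible prices, two cells $(i,j)$ and $(i',j')$ with $i<i'$ and $j<j'$ cannot both be tight, since $ij+i'j'>ij'+i'j$. A tight spanning tree therefore has exactly one cell on each of the $m+n$ diagonals on which $j-i$ is constant. These cells form a staircase from $(m,0)$ to $(1,n)$. A pivot changes the sum of their row indices by one.

Delete an arc from such a tree, and let $S$ be the side avoiding $0$. For $w\in[1,2]^n$, the net demand of $S$ is positive if $S$ contains a column but not row $m$, and negative otherwise. In the first case, an arc from row $m$ limits the increase of prices in $S$. In the second, an arc to $0$ limits their decrease.

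Along the whole move to the adjacent spanning tree we have $|p_j|\le Nmn$, so $w\in[1,2]^n$. The flow on the deleted arc therefore never reaches zero. No splitting occurs, and every step is a pivot.

The staircase along row $m$ and column $n$ has slacks $(m-i)(n-j)\ge0$ and positive basic flows. By complementary slackness it is the only optimal spanning tree. Its sum of row indices exceeds that of the starting tree by $(m-1)n$. ▪

## 11. REMARKS

The computation may be interrupted after any phase with an explicit error bound. Let $p$ be the current prices and $p+h$ the final ones. Then $h$ is nonnegative, constant on clusters, and zero on $K_0$. Also $h_j\le h_i$ on every tight arc $(i,j)$. By (C) no row is isolated, so all final prices are at most $\max_jq_j^+$. Concavity gives

$$D(p+h)-D(p)\le\sum_{K\ne K_0}e(K)h_K+\sum y_{ij}(h_j-h_i)\le N\Delta\max_jq_j^+ .$$

The method uses unbalanced trees in an essential way. In Case III of [11], both sides of a deleted arc are rebalanced. Some prices then fall and some demands rise, so the estimates of Sections 5–7 no longer apply. We leave open whether that algorithm, with full rebalancing and an arbitrary starting forest, has a polynomial selection rule.
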